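# Last-Iterate Rates of ADMM under Random Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated and confederated learning, the alternating direction method of multipliers (ADMM) is run with a random subset of users at each iteration, and the current iterate is deployed. The available sublinear rates, however, describe a time average or the best past iterate. With full participation, the squared residual of the $k$th iterate is $O(1/k)$. We show that random scheduling changes this exponent. For all convex problems and all i.i.d. scheduling laws we prove the rate $O(1/\sqrt k)$, and we show that it is attained on a confederated network. The upper bound holds for every randomized block-coordinate Krasnosel'skii–Mann iteration, and it extends to CFL-ADMM. If all blocks are activated with the same probability $\alpha$, the exponent improves to at least $(2-\alpha)/(3-2\alpha)$. For quadratic problems with independent activations we find the exact exponent, which is below one for every $\alpha<1$ and tends to about $0.876$ as $\alpha\to0$. The rate $O(1/k)$ fails even with a single server, but a linearly decreasing relaxation parameter restores it.

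## I. Introduction

Federated learning trains a model on data that remain on the users' devices. Confederated learning (CFL), introduced by Wang, Fang, Li, Yuan and Ling [1], spreads the users over several edge servers (ESs), each of which talks only to its neighbors. In both settings the uplink cannot serve all users at once, so a random subset is scheduled at each iteration. ADMM is a natural solver here, and its randomly scheduled versions [1]–[4] belong to a large family of randomized splitting methods [5]–[7].

The theory of these methods does not describe the output that is used. The $O(1/k)$ rate in [1] concerns a time average, whereas the experiments in [1] report the current iterate. With full participation, the fixed-point residual decreases monotonically and its square is $O(1/k)$ [8], [9]. Random scheduling destroys this monotonicity. What is known is almost sure convergence [2], [5], [6], sublinear rates for averaged or best iterates [1], [3], [7], and linear rates under extra regularity [6], [7]. Last-iterate rates have been obtained by changing the algorithm [10], or by letting the steps or the noise level vanish [11], [12]. To our knowledge, none was known for the unmodified iteration on general convex problems.

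The closest results concern stochastic gradient descent under interpolation. Attia et al. [13] prove a last-iterate rate of $O(k^{-1/2})$ at the greedy step size, and Dereziński and Dong [14] improve it to $O(k^{-3/4})$ for quadratics. These analyses use a convex potential or symmetric matrices. The ADMM map has neither, since it rotates between primal and dual variables. This rotation drives our lower bounds.

In this paper we determine the worst-case last-iterate rate over all i.i.d. scheduling laws, prove a better rate for equal probabilities, and find the exact exponent for quadratics. Several tools are borrowed. Running two chains with common randomness is standard for iterated random functions [15]. Suffix sums come from [16], and decreasing steps for the last iterate from [17], [18]. The scalar recursion in Lemma 2 is of the same kind as the one in [14], and smoothing by a lazy chain goes back to [19].

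Section II collects preliminaries. Sections III and IV describe the problem and the algorithms. The results are stated in Section V and proved in Sections VI–VIII and the appendices. Section IX concludes.

## II. Preliminaries

### A. Firmly Nonexpansive Maps

A map $S$ is firmly nonexpansive if
$$\langle Sz-Sz',z-z'\rangle\ge\|Sz-Sz'\|^2 ,\tag{1}$$
or equivalently if $N=I-2S$ is nonexpansive. Such a map is 1-Lipschitz. For $0<\eta\le2$,
$$\|(z-\eta Sz)-(z'-\eta Sz')\|^2\le\|z-z'\|^2-\eta(2-\eta)\|Sz-Sz'\|^2,\tag{2}$$
$$\|S(z-\eta Sz)\|\le\|Sz\|.\tag{3}$$
The first bound follows by expanding the square. For the second, put $e=S(z-\eta Sz)-Sz$. Then (1) gives $2\langle e,Sz\rangle\le-\|e\|^2$.

### B. A Dilation Inequality

By the theorem of Sz.-Nagy [20], for every linear contraction $N$ there is a unitary $U$ on a larger space such that $N^t$ is the compression of $U^t$ for all $t\ge0$. Hence, for any polynomials $p_t$,
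$$\sum_t\|p_t(N)x\|^2\le\|x\|^2\max_{|\zeta|=1}\sum_t|p_t(\zeta)|^2.\tag{4}$$

### C. An Auxiliary Function

For $0\le a<1$ define
$$m(a)=\sup_{b>0}\int_0^1be^{-bx}(1-x)^{-a}\,dx.\tag{5}$$
This function is convex and $m(0)=1$. Taking $b$ large shows that $m(a)>1$ for $a>0$, so $m$ is strictly increasing. The choice $b=1$ and Chebyshev's integral inequality give $e^{-1}\le(1-a)m(a)\le1$. Thus, for $0<\rho<1$, the equation $\rho\,m(a)=1$ has a unique solution $a_*(\rho)$. It lies in $[1-\rho,\,1-\rho/e]$ and tends to $0$ as $\rho\to1$.

## III. Confederated Learning with Random Scheduling

### A. Problem Formulation

Consider the finite-dimensional problem
$$\min_x\ f(x)=\sum_bf_b(x_b)\quad\text{s.t.}\quad x\in W,\tag{6}$$
where each $f_b$ is proper, closed and convex, and $W$ is a subspace. We assume that a KKT point exists.

CFL is the following special case. Each user is a block that holds one copy of the model, and $f_b$ is its loss. Each link between two ESs is a block that holds one copy per endpoint, and $f_b$ is the indicator of the two copies being equal. The subspace $W$ requires all copies attached to the same ES to agree. With one ES this is ordinary federated learning.

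### B. Random Scheduling

At iteration $k$, block $b$ is active if $\chi_b^k=1$ and idle if $\chi_b^k=0$. The vectors $\chi^k$ are i.i.d., with $\mathbb P(\chi_b^k=1)=\alpha_b>0$. Their entries may be correlated unless stated otherwise. We also write $\chi$ for the corresponding block-diagonal projector. For equal probabilities and independent entries, this is the user selection rule of [1].

## IV. Algorithms

### A. Randomly Scheduled ADMM

Fix a penalty $\sigma>0$, and let
$$y=P_Wz,\qquad x=\operatorname{prox}_{f/\sigma}(2y-z),\qquad Sz=y-x.$$
Then $I-2S$ is the product of the reflections $2\operatorname{prox}_{f/\sigma}-I$ and $2P_W-I$, so $S$ is firmly nonexpansive [21]. Its zeros correspond to KKT points. Since $y\in W$ and $\sigma Sz\in\partial f(x)+W^\perp$, the residual $\|Sz\|$ controls both feasibility and stationarity. Randomly scheduled ADMM with relaxation $\theta\in(0,2)$ is [2], [5]
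$$z^{k+1}=z^k-\theta\chi^kSz^k.\tag{7}$$
Standard ADMM has $\theta=1$. In CFL, each ES averages its copies, each active user solves a proximal problem, and each active link performs one exchange.

### B. CFL-ADMM

The algorithm of [1] is different. Let $x$ and $y$ stack the users' and the ESs' variables, and let $f$ now be the sum of the users' losses. Let $B$ copy each $y_i$ to the users of ES $i$, and let $A$ be the incidence operator of the ES graph. With exact local solutions, one iteration is
$$\begin{aligned}
&\tilde x=\operatorname{prox}_{f/\sigma}(By-\lambda/\sigma),\qquad x^+=x+\chi(\tilde x-x),\\
&\lambda^+=\lambda+\alpha\sigma(x^+-By^+),\qquad \nu^+=\nu+\sigma'Ay^+,\\
&B^T\lambda^+-A^T\nu^+=Q(y^+-y).
\end{aligned}\tag{8}$$
The last three equations determine $(y^+,\lambda^+,\nu^+)$. In the notation of [1], $B=H^T$, $\sigma=\sigma_1$, $\sigma'=\sigma_2$ and $Q=\sigma_2P/\alpha$.

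## V. Convergence Analysis

Fix a zero $z^*$ of $S$, and put $R=\|z^0-z^*\|$ and $R_\alpha^2=\sum_b\|z_b^0-z_b^*\|^2/\alpha_b$. The upper bounds for (7) use only (1), so they hold for every firmly nonexpansive $S$ that has a zero.

**Theorem 1 (arbitrary scheduling).**

(a) For every scheduling law and every $k\ge0$,
$$\mathbb E\|Sz^k\|^2\le\frac{2R_\alpha^2}{\sqrt{\theta(2-\theta)^3(k+1)}}.$$

(b) For every $k\ge1$ there is a CFL instance with scalar, strongly convex quadratic losses, and a scheduling law, such that for $\theta=1$
$$\mathbb E\|Sz^k\|^2\ge\frac{R_\alpha^2}{192\sqrt k}.$$

When all $\alpha_b$ equal $\alpha$, the rate is governed by
$$\rho=\frac{\theta(1-\alpha)}{2-\alpha\theta}\in[0,1).$$

**Theorem 2 (equal probabilities).** If all $\alpha_b=\alpha$, then for all $k\ge1$
$$\mathbb E\|Sz^k\|^2\le C_\theta R^2(\alpha k)^{-1/(1+\rho)},$$
where $C_\theta$ depends only on $\theta$.

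Call (6) *quadratic* if each $f_b$ is a convex quadratic, possibly restricted to an affine subspace.

**Theorem 3 (exact exponent).** Fix $\alpha\in(0,1)$ and $\theta\in(0,2)$, and let the blocks be activated independently with probability $\alpha$.

(a) The supremum of $\mathbb E\|Sz^k\|^2/R^2$ over all quadratic instances of (6) and all starting points equals
$$k^{-\frac{1+a_*(\rho)}2+o(1)}\qquad(k\to\infty).$$

(b) Restricted to single-server federated instances, the supremum is still at least $k^{-1+\delta}$ for all large $k$, where $\delta=\delta(\rho)>0$.

The next two results are proved in the appendices.

**Theorem 4 (CFL-ADMM).** Let each user be active with probability $\alpha\in(0,1)$, and let $\alpha Q\succ(\alpha^{-2}-1)\sigma B^TB$. Suppose that $f$ is $\mu$-strongly convex with $\mu\ge0$, that $\partial f(x^0)\ne\emptyset$, and that a KKT point $(x^*,y^*,\lambda^*,\nu^*)$ exists. Then the iterates of (8) satisfy
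$$\mathbb E\Big[\|x^k-By^k\|^2+\|Ay^k\|^2+\operatorname{dist}^2(-\lambda^k,\partial f(x^k))+\|B^T\lambda^k-A^T\nu^k\|^2+\mu\|x^k-x^*\|^2\Big]=O(k^{-1/2}).$$

**Theorem 5 (decreasing relaxation).** Let all $\alpha_b=\alpha$, fix $k$, and use $\theta_t=1-t/(k+1)$ at step $t$ of (7). Then
$$\mathbb E\|Sz^k\|^2\le \frac{2e^{12}R^2}{\alpha(k+2)}.$$

### A. Discussions

For $\theta=1$ the exponents are as follows. The last row is a numerical evaluation of (5) and is not used in any proof.

| | $\alpha\to0$ | $\alpha=0.3$ | $\alpha=0.5$ | $\alpha=1$ |
|---|---|---|---|---|
| All convex problems, at least | $2/3$ | $0.708$ | $3/4$ | $1$ |
| Quadratic problems, exactly | $0.876$ | $0.904$ | $0.926$ | $1$ |

For fixed $\alpha<1$, both exponents tend to $1/2$ as $\theta\to2$. So even with equal probabilities, no exponent above $1/2$ is valid for all admissible relaxations. In contrast, a uniformly chosen earlier iterate always has expected squared residual $O(1/k)$, by (10) below.

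For $\mu>0$, Theorem 4 bounds the optimality gap that is plotted in [1]. Its condition on $Q$ is slightly stronger than the one in [1]. With two or more ESs, it is met by replacing the coefficient $3/2$ by $3$ in the diagonal matrix proposed there.

The results have some limits. The hard instances depend on $k$, as is usual in worst-case analysis, and they concern (7) rather than (8). The instance in Theorem 1(b) has one rarely scheduled user. The instances in Theorem 3(a) use a general subspace $W$. Local problems are solved exactly throughout.

## VI. Proof of Theorem 1

Part I proves a general lemma, Part II applies it to (7), and Part III gives the example.

### A. Part I

Let $z^{t+1}=F(z^t,\chi^t)$ with i.i.d. $\chi^t$ and a deterministic $z^0$.

**Lemma 1.** Let $\Delta\ge0$ be a function of two states, and let $\psi$ map states to a Hilbert space. Suppose that $F(z^*,\chi)=z^*$ for all $\chi$, that $\psi(z^*)=0$, and that for all $z,z'$
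$$\begin{aligned}
\mathbb E\,\Delta(F(z,\chi),F(z',\chi))&\le\Delta(z,z')-\|\psi(z)-\psi(z')\|^2,\\
\mathbb E\,\Delta(F(z,\chi),z)&\le K\|\psi(z)\|^2 .
\end{aligned}\tag{9}$$
Then $\mathbb E\|\psi(z^k)\|^2\le2\Delta(z^0,z^*)\sqrt{K/(k+1)}$.

*Proof.* Put $r_t=\mathbb E\|\psi(z^t)\|^2$ and $\Delta_0=\Delta(z^0,z^*)$. Taking $z'=z^*$ in (9) gives
$$\sum_{t\ge0}r_t\le\Delta_0.\tag{10}$$

Fix a time $s$ and a lag $j\ge1$. Define a second chain by $\tilde z^s=z^s$ and $\tilde z^{t+1}=F(\tilde z^t,\chi^{t+j})$. Then $\tilde z^t$ has the law of $z^t$, and the pair $(z^{t+j},\tilde z^t)$ is advanced by a common, fresh $\chi^{t+j}$. Hence
$$\mathbb E\Delta(z^{t+j},\tilde z^t)+\sum_{i=s}^{t-1}\mathbb E\|\psi(z^{i+j})-\psi(\tilde z^i)\|^2\le\mathbb E\Delta(z^{s+j},z^s).\tag{11}$$
The triangle inequality in $L^2$ then gives
$$\sum_{t\ge s}(\sqrt{r_{t+j}}-\sqrt{r_t})^2\le\mathbb E\Delta(z^{s+j},z^s).\tag{12}$$

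For $j=1$ the right side is at most $Kr_s$. By (10), $r_t\to0$, and some $s\le k$ has $r_s\le\Delta_0/(k+1)$. The Cauchy–Schwarz inequality yields
$$r_k=\sum_{t\ge k}(\sqrt{r_t}-\sqrt{r_{t+1}})(\sqrt{r_t}+\sqrt{r_{t+1}})\le\sqrt{Kr_s}\,\sqrt{4\Delta_0}.\qquad\blacksquare$$

### B. Part II

Take $\Delta(z,z')=\sum_b\|z_b-z_b'\|^2/\alpha_b$. One step of (7) with a common $\chi$ changes $\Delta$, in expectation, by
$$-2\theta\langle Sz-Sz',z-z'\rangle+\theta^2\|Sz-Sz'\|^2\le-\theta(2-\theta)\|Sz-Sz'\|^2 .$$
Also $\mathbb E\Delta(z^+,z)=\theta^2\|Sz\|^2$. Lemma 1 with $\psi=\sqrt{\theta(2-\theta)}\,S$ and $K=\theta/(2-\theta)$ proves (a).

### C. Part III

Take a path of $l=2k+2$ ESs. ES 1 and ES $l$ have one user each, with loss $\sigma x^2/6$, and the other ESs have none. The user of ES 1 is active with probability $\alpha=1/(12\sqrt k)$. All other blocks are always active. We take $z^*=0$.

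Each ES has two copies, so $2P_W-I$ swaps them. The reflection $2\operatorname{prox}_{f/\sigma}-I$ swaps the two copies of each link and halves the copy of each user. Let $p_i$ be the copy at ES $i$ on the link to ES $i+1$, and let $u$ be the copy of the first user. For $i<l-1$, iteration (7) reads
$$p_i^+=\tfrac12(p_i+p_{i+1}),\qquad u^+=u-\chi\cdot\tfrac12\big(u-\tfrac12p_1\big).$$
The first user's component of $Sz$ is $\frac12(u-\frac12p_1)$.

Let $\mathcal J$ be the set of integers $i\ge0$ with $|i-k/2|\le\sqrt k$, and let $J=|\mathcal J|\le3\sqrt k$. Start from $p_{1+i}=J^{-1/2}$ for $i\in\mathcal J$, with all other entries zero. Then $R_\alpha=1$, and for $t\le k$,
$$p_1^t=J^{-1/2}\,\mathbb P(\mathrm{Bin}(t,\tfrac12)\in\mathcal J).$$

Chebyshev's inequality gives $p_1^k\ge\frac34J^{-1/2}$. Since $\sum_t\mathbb P(\mathrm{Bin}(t,\frac12)=i)=2$, we have $\sum_{t<k}p_1^t\le2\sqrt J$. As $u^t\ge0$ and $\alpha J\le\frac14$,
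$$\mathbb Eu^k\le\frac\alpha4\sum_{t<k}p_1^t\le\frac18J^{-1/2}.$$
The first user's residual therefore has mean at most $-\frac18J^{-1/2}$. Hence $\mathbb E\|Sz^k\|^2\ge1/(64J)$, which proves (b). ∎

## VII. Proof of Theorem 2

Put $\eta=\alpha\theta$, $\beta=2/\eta-1$ and $g^t=\eta Sz^t$. From now on $r_t=\mathbb E\|g^t\|^2$. The iteration becomes
$$z^{t+1}=z^t-g^t+\xi^t,$$
where, given the past, $\xi^t$ has mean zero and second moment $\rho\beta\|g^t\|^2$.

Let $H=\lceil1/\alpha\rceil$, and let $C$ denote constants that depend only on $\theta$. The quantities $\beta$, $\beta(1-\rho)$ and $1/\eta$ are all within a factor $C$ of $H$. By Section VI-B, (10)–(12) hold for $\Delta=\|z-z'\|^2$ and $\psi=\sqrt{\beta(1-\rho)}\,\eta S$. In particular, $\sum_tr_t\le CR^2/H$.

### A. Part I: The Conditional Mean

In this part we condition on $z^s$ and relabel time so that $s=0$. Let $\hat z^{t+1}=\hat z^t-\hat g^t$ be the noiseless iteration from $z^0$, with $\hat g^t=\eta S\hat z^t$. By (3), $\|\hat g^t\|\le\|g^0\|$. By (2), one step increases $\mathbb E\|z^t-\hat z^t\|^2$ by at most
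$$\beta\,\mathbb E\big[\rho\|g^t\|^2-\|g^t-\hat g^t\|^2\big]\le\frac{\beta\rho}{1-\rho}\|\hat g^t\|^2 .$$
Therefore
$$D_j:=\mathbb E\|z^j-z^0\|^2\le(j+C\sqrt{Hj})^2\|g^0\|^2.\tag{13}$$

Let bars denote means. By (11) and Jensen's inequality,
$$\|\bar z^{t+j}-\bar z^t\|^2\le D_j,\qquad\sum_t\|\bar g^{t+j}-\bar g^t\|^2\le CD_j/H.$$
For any integer $\ell\ge1$,
$$\bar g^t=\frac{\bar z^t-\bar z^{t+\ell}}\ell+\frac1\ell\sum_{j<\ell}(\bar g^t-\bar g^{t+j}).$$
For $w\ge H$ choose $\ell=\lceil H^{2/3}w^{1/3}\rceil$. These estimates give
$$\Big(\sum_{t<w}\|\bar g^t\|^2\Big)^{1/2}\le\Big[\sqrt w\big(1+C\sqrt{H/\ell}\big)+\frac{C\ell}{\sqrt H}\Big]\|g^0\|\le\sqrt w\,\big(1+C(H/w)^{1/6}\big)\|g^0\|.\tag{14}$$

Now run two *independent* copies from $z^0$. By (2), their mean squared distance increases at step $t$ by at most
$$-2\beta\big(\mathbb E\|g^t\|^2-\|\bar g^t\|^2\big)+2\rho\beta\,\mathbb E\|g^t\|^2.$$
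This distance starts at zero and stays nonnegative. Hence
$$(1-\rho)\sum_{t<w}\mathbb E\|g^t\|^2\le\sum_{t<w}\|\bar g^t\|^2.\tag{15}$$

### B. Part II: Suffix Sums

Let $\Sigma(w)=\sum_{t=k-w+1}^kr_t$. Apply (14) and (15) at $s=k-w+1$ and average over $z^s$. For $H\le w\le k+1$,
$$(1-\rho)\Sigma(w)\le w\big(1+C(H/w)^{1/6}\big)\big(\Sigma(w)-\Sigma(w-1)\big).$$
Thus
$$\Sigma(w-1)\le\Sigma(w)\exp\big(-(1-\rho)/w+CH^{1/6}w^{-7/6}\big).$$
The error terms have a bounded sum over $w>H$. So for $H\le J\le k$,
$$\Sigma(J)\le C(J/k)^{1-\rho}R^2/H.\tag{16}$$

### C. Part III: The Last Iterate

Put $E=k/H$. If $E\le16$, use $\mathbb E\|Sz^k\|^2\le\mathbb E\|z^k-z^*\|^2\le R^2$. Otherwise let $I=\lceil E^{\rho/(1+\rho)}\rceil\le E/2$, and choose $s\le k/2$ with $r_s\le CR^2/(Hk)$.

For $0\le i<I$, let $A_i$ be the average of $r_t$ over $k-(i+1)H<t\le k-iH$. By the triangle inequality, (12) with $j=H$, and (13),
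$$\sum_i(\sqrt{A_i}-\sqrt{A_{i+1}})^2\le\frac1H\sum_{t\ge s}(\sqrt{r_{t+H}}-\sqrt{r_t})^2\le Cr_s .$$
Some $A_i$ is at most $\Sigma(IH)/(IH)$. Hence, by (16),
$$A_0\le\frac{2\Sigma(IH)}{IH}+CIr_s\le\frac{CR^2}{H^2}\Big(I^{-\rho}E^{\rho-1}+\frac IE\Big)\le\frac{CR^2}{H^2}E^{-1/(1+\rho)}.$$

Finally, (13) and the Lipschitz property of $S$ give $r_k\le Cr_t$ for $k-H<t\le k$. So $r_k\le CA_0$, and dividing by $\eta^2$ completes the proof. ∎

## VIII. Proof of Theorem 3

Parts I and II prove the upper bound, Part III the matching lower bound, and Part IV statement (b). Constants may now depend on $\alpha$, $\theta$ and the auxiliary parameters, but not on $k$ or on the instance.

For a quadratic problem $S$ is affine. After a shift and a scaling, $S$ is linear, $z^*=0$ and $R=1$. Put
$$G=\eta S,\qquad M=I-G,\qquad L_t=\sqrt\beta\,GM^t.$$
Define $\mathcal L_tX=L_tXL_t^*$ and $\mathcal DX=\sum_bP_bXP_b$, where $P_b$ projects onto block $b$. By independence of the activations, $X_t=\mathbb E\,z^tz^{t*}$ evolves under
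$$\mathcal TX=MXM^*+\rho\beta\,\mathcal D(GXG^*).$$
The quantity $q_t(X)=\beta\operatorname{tr}(G(\mathcal T^tX)G^*)$ equals $\beta r_t$ for $X=X_0$. Expanding $\mathcal T^t$ by the first use of its second term gives
$$q_t(X)=\operatorname{tr}\mathcal L_tX+\rho\sum_{i<t}q_{t-1-i}(\mathcal D\mathcal L_iX).\tag{17}$$

We have $L_t=\ell_t(N)$, where $N=I-2S$ and
$$\ell_t(\zeta)=\sqrt\beta\,(1-\omega)\omega^t,\qquad\omega=1-\eta(1-\zeta)/2 .$$
For $|\zeta|=1$, one has $\beta|1-\omega|^2=1-|\omega|^2$. Hence $|\ell_t(\zeta)|^2=(1-h)h^t$ with $h=|\omega|^2\in[0,1]$.

### A. Part I: Windows

In the next lemma, $\eta\in(0,2)$ and $\rho\in(0,1)$ are free parameters, and $q_t=0$ for $t<0$.

**Lemma 2.** Let $\rho\,m(a)<1$. There are $C$ and $J_0$ such that, for $J\ge J_0$, $w\ge0$, and all $X\succeq0$ of trace one,
$$\sum_{w-J<t\le w}q_t(X)\le C\Big(\frac J{w+J}\Big)^a.$$

*Proof.* Let $u(w)$ be the supremum of the left side over $X$, and set $u(-1)=0$. The map $\mathcal D$ preserves positivity and trace, so (17) and (4) give
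$$u(w)\le\sup_{0<h<1}\sum_{t=0}^w(1-h)h^t\big[\mathbf 1_{t>w-J}+\rho\,u(w-1-t)\big].$$
The weights $(1-h)h^t$ are decreasing and sum to at most one. The indicator terms therefore contribute at most $\min\{1,J/(w+1)\}\le2(J/(w+J))^a$.

Write $h=e^{-b}$, so that $(1-h)h^t=\int_t^{t+1}be^{-bx}dx$, and put $w'=w+J-1$. By induction on $w$, the remaining terms contribute at most
$$\rho CJ^a\int_0^{w'}be^{-bx}(w'-x)^{-a}dx\le C\rho\,m(a)\frac{J}{J-1}\Big(\frac J{w+J}\Big)^a.$$
Choose $J_0$ with $\rho\,m(a)J_0/(J_0-1)<1$, and then take $C$ large. ∎

### B. Part II: Smoothing

Fix $a<a_*(\rho)$. For $c>1$ put
$$\eta^+=c\eta,\qquad\beta^+=\frac{\beta+1-c}{c},\qquad\rho^+=\frac{\rho\beta}{\beta+1-c}.$$
Take $c$ so close to one that $\eta^+<2$ and $\rho^+m(a)<1$. Let $\mathcal T^+$ and $q_t^+$ correspond to these parameters. Direct expansion shows that, for $X\succeq0$,
$$(1-c^{-1})X+c^{-1}\mathcal T^+X=\mathcal TX+(c-1)GXG^*\succeq\mathcal TX.$$
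All of these maps preserve the semidefinite order. Hence
$$q_k\le C\,\mathbb E\,q^+_Y,\qquad Y\sim\mathrm{Bin}(k,1/c).$$

Split the integers into windows of length $J=\lceil\sqrt k\rceil$. The law of $Y$ is unimodal with maximum $O(k^{-1/2})$, so its maxima over the windows sum to $O(k^{-1/2})$. By Lemma 2, the sum of $q_t^+$ over any window that ends after $k/(2c)$ is $O(k^{-a/2})$. The other windows have exponentially small probability, and $q_t^+\le C$. Thus $q_k=O(k^{-(1+a)/2})$.

### C. Part III: The Hard Instance

Scheduling noise created $w$ steps before time $k$ is most harmful if it decays on the time scale $w$. We build a fixed operator that measures elapsed time and selects this scale.

*1) Reduction to a unitary operator.* We regard complex spaces as real ones. Every unitary $N$ on a space divided into blocks arises from (6). To see this, double the variables, let $f_b$ be the indicator of $\{x_b'=x_b''\}$, and let $W=\{(v,Nv)\}$. The product of the two reflections is $(z',z'')\mapsto(Nz',N^*z'')$, and we start with $z''=0$.

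Fix $\varepsilon\in(0,0.1)$, $b>0$ and $0<\kappa<\kappa'<1$. Put
$$\tau=k^{1/2+\varepsilon},\qquad J=k^{1/2+3\varepsilon},\qquad d=4\lceil k/\tau\rceil,\qquad n=\lceil\ln^2k\rceil .$$
All $o(1)$ terms below are uniform as $k\to\infty$.

*2) A clock.* Let $\mathbb C^d$ have the position basis $e_c$, $-d/2<c\le d/2$, and the Fourier basis $d^{-1/2}\sum_ce^{-2\pi\mathrm ijc/d}e_c$, $0\le j<d$. For small $\phi>0$, let $\zeta(\phi)$ be the point of the unit circle near $1$ at which $\arg\omega=\phi$. Its argument is positive and $O(\phi)$, and
$$1-\omega=-\mathrm i\phi(1+O(\phi)),\qquad|\omega|^2=e^{-\beta\phi^2(1+O(\phi))}.$$
For $\hat w\in[J,k]$, let $U_{\hat w}$ be the unitary whose eigenvalue on the $j$th Fourier vector is
$$\zeta\Big(\sqrt{b/(\beta\hat w)}+\frac{2\pi j}{d\tau}\Big).$$

**Lemma 3.** Let $0\le t\le w\le k$ and $\hat w=(1+o(1))w$. Then
$$\|\ell_t(U_{\hat w})e_0\|^2=(1+o(1))\frac bw e^{-bt/w}.$$
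All but an $o(1)$ fraction of this mass lies on positions with $|c\tau-t|\le k^\varepsilon\tau$. The same holds for $\ell_t(U_{\hat w})^*e_0$, with $-t$ in place of $t$ in the position condition.

*Proof.* Since $1/\tau=o(k^{-1/2})$, all $d$ angles equal $(1+o(1))\sqrt{b/(\beta w)}$. Up to a common phase and factors $1+o(1)$, the eigenvalues of $\ell_t(U_{\hat w})$ are therefore
$$\sqrt{b/w}\;e^{-bt/(2w)}\,e^{2\pi\mathrm ijt/(d\tau)}.$$
Applied to $e_0$, the last factor alone produces a unit vector with entries $d^{-1}\sum_je^{2\pi\mathrm ij(t/\tau-c)/d}$. Such an entry has modulus at most $1/(2\operatorname{dist}(t/\tau-c,d\mathbb Z))$. As $0\le t/\tau\le d/4$, the mass outside the stated positions is $O(k^{-\varepsilon})$. For the adjoint, conjugate the eigenvalues. ∎

*3) The operator.* Let $\mathcal K=(\mathbb C^d)^{\otimes n}$ consist of $n$ clocks, indexed by $s\in\mathbb Z_n$. Define a unitary $N_s$ on $\mathcal K$ as follows. When the other clocks are in positions $c_{s'}$, it acts on clock $s$ as $U_{\hat w}$, where $\hat w$ is the number $k-\tau\sum_{s'\ne s}c_{s'}$ clipped to $[J,k]$.

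There are $n$ blocks $u\in\mathbb Z_n$, each a copy of $\mathcal K$. With $h_s(u)=n^{-1/2}e^{2\pi\mathrm isu/n}$, set
$$N=\sum_sh_sh_s^*\otimes N_s,\qquad z^0=h_1\otimes v_0,\qquad v_0=e_0^{\otimes n}.\tag{18}$$
For every $s$ and $v$,
$$\mathcal D(h_sh_s^*\otimes vv^*)=\frac1n\sum_{s'}h_{s'}h_{s'}^*\otimes vv^*.$$
Iterating (17) therefore gives, with $s_0=1$,
$$q_k=\sum_{p\ge0}\Big(\frac\rho n\Big)^p\sum_{s_1,\dots,s_p}\ \sum_{t_0+\dots+t_p=k-p}\big\|\ell_{t_p}(N_{s_p})\cdots\ell_{t_0}(N_{s_0})v_0\big\|^2.\tag{19}$$

*4) Selected terms.* Put $w_0=k$ and $w_{j+1}=w_j-1-t_j$. We keep only the terms of (19) with the following properties:

- The indices $s_0,\dots,s_p$ are distinct and nonzero.
- For $j<p$, we have $w_j>J/\kappa$ and $w_{j+1}\in[\kappa w_j,\kappa'w_j]$.
- The last value satisfies $w_p\le J/\kappa$.

Then $w_j\ge J$, $t_p=w_p$ and $p=O(\ln k)$. The number of index choices is $(n(1-o(1)))^p$.

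The $j$th factor in such a term changes only clock $s_j$. This clock starts at $e_0$ and afterwards serves only as a control. The squared norm is thus a sum, over the final clock positions, of products of squared amplitudes. Keep the positions given by Lemma 3. The accumulated timing error is $O(k^\varepsilon\tau\ln k)=o(J)$, so the $j$th factor uses $\hat w=(1+o(1))w_j$. Hence, with $\gamma=1$,
$$\big\|\ell_{t_p}(N_{s_p})\cdots\ell_{t_0}(N_{s_0})v_0\big\|^2\ge\prod_{j=0}^p(\gamma-o(1))\frac b{w_j}e^{-bt_j/w_j}.\tag{20}$$

*5) Summation.* It follows that $q_k\ge v(k)$, where $v$ is defined as follows for some $\gamma'=\gamma-o(1)$. For $J\le w\le J/\kappa$, put $v(w)=\gamma'be^{-b}/w$. For $w>J/\kappa$, put
$$v(w)=\gamma'\rho\sum_{t:\ \kappa w\le w-1-t\le\kappa'w}\frac bwe^{-bt/w}\,v(w-1-t).$$
Suppose that $a\in(0,1)$ satisfies
$$\gamma\rho\int_{1-\kappa'}^{1-\kappa}be^{-bx}(1-x)^{-a}dx>1.\tag{21}$$
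We claim that $v(w)\ge c_0J^{a-1}w^{-a}$ for large $k$, where $c_0=\gamma\kappa be^{-b}/2$. This is immediate for $w\le J/\kappa$. For larger $w$ it follows by induction, because the resulting Riemann sums converge uniformly to the integral in (21). Therefore
$$q_k\ge c_0\,k^{-(1+a)/2-3\varepsilon(1-a)}.\tag{22}$$

For every $a\in(a_*(\rho),1)$, condition (21) holds with $\gamma=1$, a suitable $b$, small $\kappa$, and $\kappa'$ near one. Letting $a\downarrow a_*(\rho)$ and $\varepsilon\downarrow0$ proves (a).

### D. Part IV: A Single Server

Take $b=1$ and $\kappa'=1/25$. Write $N_s=e^{2\mathrm i\Phi_s}$ with $0\prec\Phi_s\preceq CJ^{-1/2}I$. The model space is $\mathcal K^{\oplus n}$. Let $\iota_s$ be the inclusion of its $s$th summand, and let $\Pi_s=\iota_s\iota_s^*$. For large $k$, the map
$$V=\sum_{s\ne0}\iota_s\sin\Phi_s+\iota_0\Big(I-\sum_{s\ne0}\sin^2\Phi_s\Big)^{1/2}$$
is a well-defined isometry. Put $Z=\sum_se^{2\pi\mathrm is/n}\Pi_s$. The loss of user $u\in\mathbb Z_n$ is the indicator of $\{x:V^*Z^ux=0\}$, and $W$ is the consensus subspace.

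Change variables by $z_u\mapsto Z^uz_u$, which commutes with the scheduling. Every user's reflection becomes $I-2VV^*$, and $P_W$ becomes $\sum_sh_sh_s^*\otimes\Pi_s$. Thus (18) and (19) hold with $v_0$ replaced by $Vv_0$, and with $N_s$ replaced by
$$N_s'=(I-2VV^*)(2\Pi_s-I).$$

For $s\ne0$, we can write $\iota_s=V\sin\Phi_s+V_s\cos\Phi_s$, where $V_s$ is an isometry with $V^*V_s=0$. In the frame $(V,V_s)$,
$$N_s'=\begin{pmatrix}\cos2\Phi_s&-\sin2\Phi_s\\ \sin2\Phi_s&\cos2\Phi_s\end{pmatrix},$$
and $N_s'=-I$ on the orthogonal complement. This has three consequences.

- The compression $V^*\ell_t(N_s')V$ equals $\frac12\big(\ell_t(N_s)+\ell_t(N_s)^*\big)$.
- On the complement, $\ell_t(N_s')$ has norm $O(|1-\eta|^t)$.
- For distinct nonzero $s,s'$, the identity $\iota_s^*\iota_{s'}=0$ gives $\|V_s^*V_{s'}\|=O(1/J)$. The product of the projectors onto the two frames is therefore $VV^*+O(1/J)$.

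In a selected term $t_j\ge w_j/2$, and (4) gives $\|\ell_{t_j}(N'_{s_j})\|^2\le1/(t_j+1)\le2/w_j$. Hence
$$V^*\ell_{t_p}(N'_{s_p})\cdots\ell_{t_0}(N'_{s_0})Vv_0=\prod_j\frac{\ell_{t_j}(N_{s_j})+\ell_{t_j}(N_{s_j})^*}2\,v_0+O\Big(\frac{p+1}J\prod_j\sqrt{\frac2{w_j}}\Big),$$
where the product on the right is taken in the same order.

By Lemma 3, the two summands in each factor send the clock to disjoint sets of positions, up to $o(1)$. The argument for (20) therefore applies to the main term with $\gamma=1/4$. Its squared norm is at least $\prod_j(1-o(1))/(4ew_j)$.

Since $8e<25$ and $5^p\le\sqrt{k/J}\le k^{1/4}$, the relative error is $O(5^p(p+1)/J)=o(1)$. So (20) holds for the new operators with $\gamma=1/4$. The integral in (21) becomes arbitrarily large as $a\to1$ and $\kappa\to0$, so (21) holds for some $a<1$. Then (22) proves (b), because $(1+a)/2+3\varepsilon(1-a)<1$. ∎

The indicator functions in Parts III and IV are not essential. Replace the indicator of a subspace $U$ by $L\operatorname{dist}^2(x,U)+\|x\|^2/L$. The proximal maps converge as $L\to\infty$, so both lower bounds also hold for smooth, strongly convex quadratics of unrestricted condition number.

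## IX. Conclusions

Random scheduling changes the convergence exponent of the last ADMM iterate. Over all i.i.d. scheduling laws, the worst-case squared residual is of order $k^{-1/2}$. With equal probabilities the exponent is at least $1/(1+\rho)$ for all convex problems, and with independent activations it is exactly $(1+a_*(\rho))/2<1$ for quadratic ones. A linearly decreasing relaxation parameter recovers the order $1/(\alpha k)$. The exact exponent for nonquadratic problems with equal probabilities lies between these two values and remains open.

## Appendix A: Proof of Theorem 4

Add to the state a subgradient $g\in\partial f(x)$, updated by
$$g^+=g+\chi(\tilde g-g),\qquad\tilde g=-\lambda-\sigma(\tilde x-By)\in\partial f(\tilde x).$$
The KKT point, with $g^*=-\lambda^*$, is fixed for every $\chi$. Put $e=x-By$, $p=g+\lambda$ and $v=(y,\lambda,\nu)$, and write $dv=v^+-v$, and similarly for the other variables.

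*1) Linear estimates.* These hold for a single run and also for the difference of two runs with a common $\chi$. We have $x^+-By=d\lambda/(\alpha\sigma)+B\,dy$. Therefore
$$(1-\alpha)\|e\|^2+\alpha\|\tilde x-By\|^2=\mathbb E\|x^+-By\|^2\le C\,\mathbb E\|dv\|^2.$$
Also $dx=\chi(\tilde x-By-e)$ and $p^+=(I-\chi)p-\sigma\chi(\tilde x-By)+d\lambda$. Using Young's inequality for $p^+$, we obtain
$$\|e\|^2+\mathbb E\|dx\|^2\le C\,\mathbb E\|dv\|^2,\qquad\mathbb E\|p^+\|^2\le(1-\tfrac\alpha2)\|p\|^2+C\,\mathbb E\|dv\|^2.\tag{23}$$

*2) Two runs.* In this step all variables are differences of two runs, so $\langle g,x\rangle\ge\mu\|x\|^2$. Define
$$\Gamma=\langle g+\lambda+\sigma e,x\rangle,\qquad\|v\|_0^2=\|y\|^2_{\alpha Q+\sigma B^TB}+\frac{\|\lambda\|^2}\sigma+\frac{\alpha\|\nu\|^2}{\sigma'}.$$
The vector $g^++\lambda+\sigma(x^+-By)$ vanishes on active users, and it equals $g+\lambda+\sigma e$ on idle ones. Its expected inner product with $x^+$ is therefore $(1-\alpha)\Gamma$. Substituting $\lambda=\lambda^+-\alpha\sigma e^+$ gives
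$$(1-\alpha)(\mathbb E\Gamma^+-\Gamma)=-\mathbb E\big[\alpha\langle g^+,x^+\rangle+\langle\alpha\lambda^++\sigma B\,dy,\;x^+\rangle\big].$$
By $x^+=By^++d\lambda/(\alpha\sigma)$ and (8), the last inner product equals $\langle v^+,dv\rangle_0+\langle B\,dy,d\lambda\rangle/\alpha$. Hence $\Delta_1=(1-\alpha)\Gamma+\frac12\|v\|_0^2$ satisfies
$$\mathbb E\Delta_1^+\le\Delta_1-\mathbb E\Big[\alpha\mu\|x^+\|^2+\tfrac12\|dv\|_0^2+\tfrac1\alpha\langle B\,dy,d\lambda\rangle\Big].$$
By the condition on $Q$, the quadratic form in $dv$ is positive definite. Moreover $\Delta_1\ge0$, because
$$\begin{aligned}
\Delta_1={}&(1-\alpha)\langle g,x\rangle+\tfrac1{2\sigma}\|\lambda+(1-\alpha)\sigma x\|^2+\tfrac\sigma2\|By-(1-\alpha)x\|^2\\
&+\alpha(1-\alpha)\sigma\|x\|^2+\tfrac\alpha2\|y\|_Q^2+\tfrac\alpha{2\sigma'}\|\nu\|^2 .
\end{aligned}$$
Note that $\mathbb E\|x^+\|^2\ge(1-\alpha)\|x\|^2$. By (23), for small $\epsilon>0$ the function $\Delta=\Delta_1+\epsilon\|p\|^2$ satisfies
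$$\mathbb E\Delta^+\le\Delta-c\big(\mathbb E\|dv\|^2+\|p\|^2+\mu\|x\|^2\big)$$
for some $c>0$.

*3) Conclusion.* For a single run, let $\psi=\sqrt c\,(dv,\;p,\;\sqrt\mu(x-x^*))$, where $dv$ is viewed as a square-integrable function of $\chi$. The last display is the first condition in (9).

The second condition also holds. Indeed, $\Delta$ is a quadratic form in the difference of two states, and (23) bounds both $dx$ and $dg=p^+-p-d\lambda$ in terms of $\psi$. Lemma 1 gives $\mathbb E\|\psi\|^2=O(k^{-1/2})$ at iterate $k$. This bounds every term in the theorem, by (23) and the identities $Ay^+=d\nu/\sigma'$ and $B^T\lambda^+-A^T\nu^+=Q\,dy$. ∎

## Appendix B: Proof of Theorem 5

Put $\eta_t=\alpha\theta_t$ and $\varrho_t=\mathbb E\|Sz^t\|^2$, and define
$$F_s=\sum_{t=s}^k\eta_t\varrho_t,\qquad\Omega_s=\sum_{t=s}^k\eta_t.$$
The noise at step $t$ has second moment at most $\eta_t\theta_t\varrho_t$. Let $\hat z^t$ be the noiseless iteration started from $z^s$. Summing (2), and using $\eta_t\le1$ and $\theta_t\le\theta_s$, gives
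$$\sum_{t=s}^k\eta_t\,\mathbb E\|Sz^t-S\hat z^t\|^2\le\theta_sF_s .$$
By (3) and the triangle inequality, $\sqrt{F_s}\le\sqrt{\theta_sF_s}+\sqrt{\varrho_s\Omega_s}$. Thus $\varrho_s\ge(1-2\sqrt{\theta_s})F_s/\Omega_s$.

Since $F_{s+1}=F_s-\eta_s\varrho_s$ and $\eta_s/\Omega_{s+1}=2/(k-s)$,
$$\frac{F_{s+1}}{\Omega_{s+1}}\le\frac{F_s}{\Omega_s}\Big(1+\frac{4\sqrt{\theta_s}}{k-s}\Big),\qquad\sum_{s<k}\frac{4\sqrt{\theta_s}}{k-s}\le8\sqrt2<12 .$$
Finally, $F_k/\Omega_k=\varrho_k$ and $\Omega_0=\alpha(k+2)/2$. The one-step inequality of Section VI-B with $z'=z^*$ gives $F_0\le R^2$. ∎
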